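# No-regret optimization of time-varying bilevel problems with a nonconvex lower level

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader repeatedly picks an action in $[0,1]^d$ and observes, with noise, a global minimizer of a follower's unknown objective. Kernel methods for this problem need a smooth response map, which they obtain from strong convexity of the lower level. We drop convexity. The response can then jump, and the worst-case regret is linear. We show that no-regret learning is restored when the follower has a random type, for instance a small random quadratic term, and we find the optimal rates. For smooth objectives with interior minimizers and $d\ge2$, the regret over $T$ rounds is $T^{d/(d+2)}$ in the time-invariant case. Under smooth drift, with $N\le T$ additional queries, the dynamic regret is $\min\{T^{(d+2)/(d+4)},\,TN^{-2/(d+2)}\}$. Upper and lower bounds match up to a factor $T^{O(1/s)}$ for $C^s$ data. The upper bounds also cover an unknown upper-level objective and Gaussian process priors.

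## 1 Introduction

An agent who reacts to a price or a toll often chooses among several locally optimal plans. A small change in the leader's action can make it switch plans. A plan that would benefit the leader may be chosen only on a tiny set of actions and leave no trace elsewhere. We ask what it costs to learn against such a follower when only its choices are visible.

**Bilevel Bayesian optimization.** Sessa et al. (2020) assume that the response belongs to a reproducing kernel Hilbert space (RKHS) and learn it by Gaussian process (GP) regression. Mauduit, Berthier and Simonetto (2026), our starting point, ask which lower-level objectives justify this assumption. Their answer, and their analysis of GP-UCBL and W-SparQ-BL, require uniform strong convexity. They leave an unknown upper level to future work. BILBO (Chew et al., 2025) needs no convexity, but it evaluates both objectives at pairs $(x,y)$ of its choice, and its reward is not measured at the follower's actual response.

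**Time variation and additional queries.** Mauduit et al. (2025, 2026) counter drift by letting the learner make a few extra observations that incur no regret. This raises the question of how many are needed to reach a given regret.

**Nonconvex lower levels.** Smooth bilevel programs can encode lower semicontinuous minimization problems (Bolte et al., 2024). A generic perturbation makes the lower level nondegenerate at almost every action, but cannot do so at all actions (Bolte et al., 2025; Jiang et al., 2025). Our analysis allows ties and degenerate minima.

**Learning from best responses.** Zhao et al. (2023), building on Dong et al. (2021), show that a best-responding follower can hide a good action. Our lower bounds use this mechanism. Goldberg and Marmolejo-Cossío (2021) learn finitely many convex best-response regions from exact queries. Here the follower has a continuum of actions, the regions are nonconvex, and observations are noisy.

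**Contributions.**

- In Section 2, we design an algorithm around a new detection inequality. If a predicted response map misses an action that the follower supports with margin $\lambda$, then about $\lambda^{-d/2}$ test points reveal the error, however thin the region around that action.
- In Sections 3.1 and 3.2, we prove upper and lower bounds for time-invariant and time-varying problems (Table 1). Their leading exponents do not depend on the follower's dimension.
- In Section 3.3, we transfer the upper bounds to Matérn and squared exponential priors, and the lower bounds to Matérn priors.

We know of no earlier optimal regret rates for general smooth nonconvex followers under response feedback.

*Table 1: Regret under response feedback. Rates in the last column are optimal up to $T^{O(1/s)}$.*

| | Strongly convex (Mauduit et al., 2026) | Nonconvex, worst case | Nonconvex, random type |
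|---|---|---|---|
| Time-invariant | GP-UCBL | $\Theta(T)$ | $T^{d/(d+2)}$ |
| Time-varying | W-SparQ-BL | $\Theta(T)$ | $\min\{T^{\frac{d+2}{d+4}},TN^{-\frac2{d+2}}\}$ |

## 2 Bilevel optimization with an unknown nonconvex lower level

### 2.1 Problem formulation

Fix integers $d\ge2$, $m\ge1$ and $s\ge2$. Let $\mathcal X=[0,1]^d$, $\mathcal Y=[-3,3]^m$ and $\mathcal Y_0=[-1,1]^m$. The objectives $f,g$ are functions on $\mathcal X\times\mathcal Y\times[0,1]$. At round $t$ they equal $f_t=f(\cdot,\cdot,t/T)$ and $g_t=g(\cdot,\cdot,t/T)$. The follower answers $x$ with
$$y_t^*(x)\in\arg\min_{y\in\mathcal Y}g_t(x,y),$$
breaking ties by any fixed rule. The *outcome* of $x$ is $o_t(x)=\big(y_t^*(x),f_t(x,y_t^*(x))\big)$.

The leader plays $x_t$ without knowing $g$. If $f$ is known, she observes $y_t^*(x_t)+\epsilon_t$. If $f$ is unknown, she observes $o_t(x_t)+\epsilon_t$. She may also make $N\le T$ *additional queries* in total, each giving such an observation of the current follower at an action of her choice. The noise vectors are independent of each other and of the instance, and satisfy $\mathbb Ee^{\langle v,\epsilon\rangle}\le e^{\sigma^2|v|^2/2}$. The dynamic regret is
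$$R_T=\sum_{t=1}^T\big(\Phi_t-f_t(x_t,y_t^*(x_t))\big),\qquad \Phi_t=\max\{f_t(x,y):x\in\mathcal X,\ y\in\arg\min g_t(x,\cdot)\}.$$

**Assumption 2.1 (Random type).** We have $g=G+\langle\theta,\psi\rangle$, where:

- (A1) $\theta\in\mathbb R^{m+1}$ is independent of $(f,G)$ and has density at most $M$.
- (A2) $\psi$ is deterministic and $\|\psi\|_{C^s}\le M$. For all $x,t$, all $z\in\mathcal Y_0$ and all $|\xi|\le1$, some $\omega$ with $|\omega|\le M$ satisfies
$$\langle\omega,\psi_t(x,y)-\psi_t(x,z)\rangle\ge|y-z|^2+\langle\xi,y-z\rangle\qquad\forall y\in\mathcal Y_0.$$

The basic example is the *quadratic type* $\psi=(|y|^2,y)$. An adversary chooses $f$ and $G$, and nature adds $a|y|^2+\langle b,y\rangle$ once, with small random coefficients. This is smoothed analysis in the sense of Spielman and Teng (2004).

**Definition 2.2 (Regular instances).** Let $\mathcal E$ be the event that $0\le f\le1$, that $\|f\|_{C^s}$, $\|g\|_{C^s}$ and $|\theta|$ are at most $M$, and that every lower-level minimizer lies in $\mathcal Y_0$.

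Throughout, $C$ denotes constants depending on $(d,m,s,M,\sigma)$, and $c$ denotes constants depending only on $(d,m)$. We write $a\lesssim b$ for $a\le CT^{c/s}b$, so that $\log T\lesssim1$. We take $T$ larger than a constant.

Some randomness is necessary, and a random linear term is not enough.

**Proposition 2.3.** Let $m=1$. There is $\kappa>0$ with the following property. Let $b$ have any law on $[-\kappa,\kappa]$, possibly a point mass. For every algorithm, some time-invariant $g=G+by$ and known $f$ force $\mathbb ER_T\ge T/2$, even without noise. All minimizers lie in $\mathcal Y_0$, and every derivative of $f$ and $g$ is bounded independently of $T$.

Under Assumption 2.1, the leader can instead secure a margin at a proportional price. Let $\mathcal X_T=\mathcal X\cap T^{-4}\mathbb Z^d$. Call $(x,z)\in\mathcal X_T\times\mathcal Y_0$ *$\lambda$-stable* at round $t$ if
$$g_t(x,y)-g_t(x,z)\ge\lambda\big(|y-z|^2+f_t(x,z)-f_t(x,y)\big)-T^{-3}\qquad\forall y\in\mathcal Y_0.\tag{1}$$
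Let $\Psi_t(\lambda)$ be the largest value of $f_t$ on such pairs, or $0$ if there is none.

**Proposition 2.4.** Under Assumption 2.1, $\mathbb E[(\Phi_t-\Psi_t(\lambda))_+\mathbf 1_{\mathcal E}]\lesssim\lambda$ for all $t$ and all $\lambda\in[1/T,1]$.

The proof tilts the follower toward the leader, an idea due to Molodtsov (1976). It then bounds the volume of a tube, as in the analysis of condition numbers (Bürgisser et al., 2008). Appendix B contains every proof.

### 2.2 Sparse tests for discontinuous responses

**Predicting the outcome.** Put $\eta=T^{-4d-4}$ and $k=\lceil C\eta^{-1/s}\rceil\lesssim1$. Let $\mathcal P$ be a set of polynomials of degree at most $k$, with $\log|\mathcal P|\lesssim1$, that approximates every function of $C^s$ norm at most $M$ uniformly within $\eta$ (Appendix A).

Each pair $(P,Q)\in\mathcal P^2$ defines an *expert* $u_t(x)=(y,r)$. Here $y$ is the lexicographically first minimizer of $P(x,\cdot,t/T)$ on $\mathcal Y_0$, and $r$ is $Q(x,y,t/T)$ clipped to $[0,1]$. If $f$ is known, we use a single $Q$, within $\eta$ of $f$. Expert $u$ has weight $w_t(u)\propto e^{-\alpha L_{t-1}(u)}$, where $L_{t-1}$ is its squared loss on past observations and $\alpha=1/(1+4\sigma^2)$.

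Call $u$ *typical* at $x$ if the squared distance from $u_t(x)$ to the weighted mean prediction is at most twice the weighted variance. At each $x$, typical experts carry at least half the weight. Hence, for any set of grid points, some expert is typical on half of it. Greedy selection gives $O(\log T)$ experts such that one is typical at each $x\in\mathcal X_T$. Let $\bar u_t(x)=(\bar y_t(x),\bar r_t(x))$ be that expert's prediction, and put $e_t(x)=|\bar u_t(x)-o_t(x)|$.

**Proposition 2.5 (Prediction error).** Let Assumption 2.1 hold. Suppose each round samples at most two grid points, chosen using past rounds and internal randomness. Let $I_t$ be the expected sum of $e_t^2$ over these points, given the instance and the past. There is a set of instances $\mathcal E'\subset\mathcal E$ with $\mathbb P(\mathcal E\setminus\mathcal E')\lesssim1/T$ such that $\mathbb E\sum_tI_t\lesssim1$ for every instance in $\mathcal E'$.

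**Testing the prediction.** The map $\bar u_t$ is discontinuous, but its graph lies in a $d$-dimensional semialgebraic set of small complexity. We choose test points in smooth charts of that set. For a function $\phi$ on $\mathcal X\times\mathcal Y_0\times[0,1]$, write $\phi[x]=\phi(x,\bar u_t(x))$. Maxima over sets of actions refer to $\phi[\cdot]$.

**Proposition 2.6 (Test sets).** For every nonempty $A\subset\mathcal X_T$ and $\varepsilon\in(0,1]$, there is $S\subset A$ with $|S|\lesssim\varepsilon^{-d/2}$ such that, for all $\phi\in C^{s-1}$,
$$\max_A\phi\le\max_S\phi+\varepsilon\max_A|\phi|+T^{-5}\|\phi\|_{C^{s-1}}.$$

These are $\varepsilon$-kernels in the spirit of Agarwal et al. (2004). Their size is governed by $d$ rather than by the ambient dimension, and they depend only on $\bar u_t$, $A$ and $\varepsilon$.

Let $J=\lceil2\log_2T\rceil$. Let $\pi_{t,A}$ be the average of the uniform laws on the test sets for $\varepsilon=2^{-1},\dots,2^{-J}$. The next inequality is the core of the analysis.

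**Proposition 2.7 (Detection).** Fix an instance in $\mathcal E$. Let $(x_0,z)$ be $\lambda$-stable at round $t$, with $x_0\in A$. If $\Delta:=f_t(x_0,z)-\bar r_t(x_0)\ge\lambda\ge1/T$, then
$$\Delta\,\lambda^{d/2}\lesssim\sum_x\pi_{t,A}(x)\,e_t(x)^2.$$

The bound is linear in $\Delta$. This offsets the rate $1/\Delta$ at which inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) explores actions that look $\Delta$-suboptimal.

> **Algorithm 1: SparT-BL (sparse tests for bilevel problems).** Parameters: $\delta\in[T^{-1/2},1]$ and $q\in[0,1]$. At each round $t$:
> 1. Form $\bar u_t$ and $\bar\Phi_t=\max_{\mathcal X_T}\bar r_t$.
> 2. Split $\mathcal X_T$ into the levels $A_i=\{x:2^{i-1}\delta\le\bar\Phi_t-\bar r_t(x)+\delta<2^i\delta\}$, $1\le i\le J$.
> 3. Draw $x_t$ from the mixture giving weight $2^{-i}$ to $\pi_{t,A_i}$ for each nonempty level, and the remaining weight to a maximizer of $\bar r_t$.
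> 4. With probability $q$, if budget remains, pick a nonempty level uniformly and make an additional query drawn from $\pi_{t,A_i}$.
> 5. Update the weights.

The algorithm uses neither $G$, nor $\psi$, nor the law of $\theta$.

## 3 Regret analysis

### 3.1 Time-invariant bilevel problems

**Theorem 3.1.** Suppose $f,G,\psi$ do not depend on time, and $N=0$.

1. Under Assumption 2.1, SparT-BL with $\delta=T^{-2/(d+2)}$ and $q=0$ satisfies
$$\mathbb E[R_T\mathbf 1_{\mathcal E}]\le C\,T^{\frac d{d+2}+\frac cs}.$$
2. For $M$ large enough, there are a known $C^\infty$ reward $f^\circ$ and a law on $C^\infty$ objectives with quadratic type, satisfying Assumption 2.1 and $\mathbb P(\mathcal E)=1$, under which every algorithm has $\mathbb ER_T\ge T^{d/(d+2)}/C$. This holds even without noise.

**Remark.** With probability about $\varepsilon$, an unseen local minimum becomes global on a ball of actions of radius $\sqrt\varepsilon$. Searching for this ball costs $\varepsilon^{-d/2}$, and ignoring it costs $T\varepsilon$ on average. The theorem says that no other obstacle is worse. For $d\ge3$, no amount of smoothness gives $\sqrt T$ regret. Yet the exponent is below the Lipschitz bandit exponent $(d+1)/(d+2)$, although the leader's reward is discontinuous.

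### 3.2 Time-varying bilevel problems

Let $\mathcal R(T,N)=\min\{T^{(d+2)/(d+4)},\,TN^{-2/(d+2)}\}$.

**Theorem 3.2.** Let $0\le N\le T$.

1. Under Assumption 2.1, run SparT-BL with $\delta=\mathcal R(T,N)/T$. Take $q=N/(2T)$ if $N>T^{(d+2)/(d+4)}$, and $q=0$ otherwise. Then
$$\mathbb E[R_T\mathbf 1_{\mathcal E}]\le C\,T^{c/s}\,\mathcal R(T,N).$$
2. There is a law on time-varying objectives, with the same reward and properties as in Theorem 3.1(2), under which every algorithm has $\mathbb ER_T\ge\mathcal R(T,N)/C$.

**Remark.** For large $s$, no additional query is needed for sublinear dynamic regret. Up to the factor $T^{c/s}$, the first $T^{(d+2)/(d+4)}$ queries bring no gain. Beyond that threshold, a vanishing number of queries per round gives a polynomial gain.

Faster drift is handled by restarts. If the assumptions hold on each window of $W$ rounds, with $n\le W$ queries per window, the regret per round is at most $CW^{c/s}\mathcal R(W,n)/W$.

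### 3.3 Gaussian process priors

**Corollary 3.3.** Let $g$ be a GP with a $C^\infty$ mean and a squared exponential or Matérn-$\nu$ kernel, where $\nu>s$. Let $f$ be deterministic, with values in $[0,1]$ and $\|f\|_{C^s}\le M_0$. Let $\mathcal E_0$ be the event that $\|g\|_{C^s}\le M_0$ and all minimizers lie in $\mathcal Y_0$.

The upper bounds of Theorems 3.1 and 3.2 hold for $\mathbb E[R_T\mathbf 1_{\mathcal E_0}]$, for a GP in $(x,y)$ and in $(x,y,\tau)$ respectively. For Matérn kernels, $f=f^\circ$ and large $M_0$, so do the lower bounds. The constants $C$ and the algorithm's parameter $M$ depend on the prior and on $M_0$.

## 4 Conclusion

A smooth follower with a random type can be led without any convexity, and the cost is set by the search for local minima that have not yet appeared in the data.

The results have limits. The algorithm is not computationally efficient, and the factor $T^{c/s}$ makes the upper bounds informative only at high smoothness. Minimizers must be interior. Our drift is smooth in time and our additional queries may use new actions, whereas Mauduit et al. (2026) treat drift as noise and query past actions. Our theorems therefore do not contain theirs as special cases.

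## Appendix A: Polynomial and semialgebraic tools

The *complexity* of a semialgebraic set is the least sum of degrees in a description of it as a union of sets defined by polynomial equations and strict inequalities. We use four known results.

**(T1) Jackson's theorem.** A $C^s$ function $\phi$ on a box is uniformly within $Ck^{-s}\|\phi\|_{C^s}$ of a polynomial of degree at most $k$.

**(T2) Quantifier elimination** (Basu et al., 2006). A set defined by a first-order formula in $n$ variables, free or bound, with polynomials whose degrees sum to $\beta$, has complexity at most $C_n\beta^{c_n}$.

**(T3) Yomdin–Gromov lemma** (in the form of Binyamini and Novikov, 2019, Theorem 1). A semialgebraic subset of $[-1,1]^n$ of dimension at most $d$ and complexity $\beta$ is the union of the images of at most $C_{n,r}\beta^{c_n}$ maps on $(0,1)^d$, each of $C^r$ norm at most $C_{n,r}$. We call these maps charts. The exponent $c_n$ does not depend on $r$.

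**(T4) Tube volumes** (Wongkew, 1993). Let $P\ne0$ be a polynomial of degree $\beta$ on $\mathbb R^n$. The points of a ball of radius $M$ within distance $\varepsilon$ of $\{P=0\}$ have volume at most $C_{n,M}\beta^n\varepsilon$.

To build $\mathcal P$, choose $k$ so that the error in (T1) is at most $\eta/2$. Then take an $\eta/2$-net of the polynomials of degree at most $k$ and uniform norm at most $M+1$. A volume bound gives $\log|\mathcal P|\le Ck^{d+m+1}\log T\lesssim1$.

The boundary of a semialgebraic set lies in the zero set of the product of its nonzero defining polynomials. So if $U\subset\mathbb R^{m+1}$ has complexity $\lesssim1$, then (T4) and (A1) give
$$\mathbb P\big(|\theta|\le M,\ \theta\notin U,\ \operatorname{dist}(\theta,U)\le\varepsilon\big)\lesssim\varepsilon.\tag{2}$$

## Appendix B: Proofs of the theoretical results

### Proof of Proposition 2.3

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-\frac14,\frac14)$, with $\chi(0)=1$. Let $h=1/(8T)$ and let $p$ be uniform on $[0,1]$. Set $f=\chi(y)$ and
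$$g=y^2(y^2-\tfrac14)^2+\kappa\chi(y)\big((x_2-p)^2-h^2\big)+\beta y,\qquad\beta=b+\kappa(2x_1-1).$$
For small $\kappa$, all minimizers lie in $\mathcal Y_0$. Some action has $\beta=0$ and $x_2=p$, and its unique response is $0$. So $\Phi_t=1$.

Suppose $|x_2-p|>h$. Then $g>-|\beta|/4$ wherever $\chi>0$, while $g=-|\beta|/2$ at one of $y=\pm\frac12$. The reward is therefore $0$, and the set of minimizers does not depend on $p$. Let the follower pick the smallest one.

Until a sampled point has $|x_2-p|\le h$, the observations do not depend on $p$. At most $2T$ points are sampled, so this ever happens with probability at most $4Th=\frac12$. Averaging over $p$ concludes. ∎

### Proof of Proposition 2.4

Condition on $(f,G)$ and fix $t$. We may assume that some value of $\theta$ makes the instance regular, so that $\|G\|_{C^s}\le C$. By (T1), choose polynomials $\hat f,\hat G,\hat\psi$ of degree at most $k$ within $C\eta$ of $f_t,G_t,\psi_t$. Put $\hat g_{\theta'}=\hat G+\langle\theta',\hat\psi\rangle$.

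For $v\in[0,1]$, let $U_v$ be the set of $\theta'$ for which some $(x,z)\in\mathcal X\times\mathcal Y_0$ satisfies $\hat f(x,z)\ge v-T^{-4}$ and
$$\hat g_{\theta'}(x,y)-\hat g_{\theta'}(x,z)\ge\lambda\big(|y-z|^2+\hat f(x,z)-\hat f(x,y)\big)-T^{-4}\qquad\forall y\in\mathcal Y_0.$$
By (T2), $U_v$ has complexity $\lesssim1$.

Suppose $\mathcal E$ holds and $\Phi_t\ge v$, and let $(x,z)$ attain $\Phi_t$. Taylor's formula gives
$$f_t(x,z)-f_t(x,y)\le-\langle\nabla_yf_t(x,z),y-z\rangle+C|y-z|^2.$$
Multiplying (A2) by a constant, we obtain $\omega$ with $|\omega|\le C$ and
$$\langle\omega,\psi_t(x,y)-\psi_t(x,z)\rangle\ge|y-z|^2+f_t(x,z)-f_t(x,y)\qquad\forall y\in\mathcal Y_0.$$
Since $z$ minimizes $g_t(x,\cdot)$ and $C\eta\le T^{-4}$, we get $\theta+\lambda\omega\in U_v$.

If $\theta$ itself lies in $U_v$, round the corresponding $x$ to the grid. All errors are at most $CT^{-4}\le T^{-3}$, so $\Psi_t(\lambda)\ge v-T^{-3}$. By (2),
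$$\mathbb P\big(\mathcal E,\ \Psi_t(\lambda)+T^{-3}<v\le\Phi_t\big)\lesssim\lambda.$$
Integrating over $v\in[0,1]$ proves the claim. ∎

### Proof of Proposition 2.5

**Step 1: One expert is accurate on the whole grid.** Keep the notation of the previous proof. Fix $(x,t)$ and put $\lambda_0=T^{-4d-2}$. Let $U$ be the set of $\theta'$ for which some $z\in\mathcal Y_0$ satisfies
$$\hat g_{\theta'}(x,y)-\hat g_{\theta'}(x,z)\ge\lambda_0|y-z|^2-C\eta\qquad\forall y\in\mathcal Y_0.$$
On $\mathcal E$, (A2) with $\xi=0$ and $z=y_t^*(x)$ gives $\operatorname{dist}(\theta,U)\le M\lambda_0$.

Let $\mathcal E'$ be the part of $\mathcal E$ where $\theta\in U$ for every grid point and round. There are at most $CT^{4d+1}$ such pairs, so (2) gives $\mathbb P(\mathcal E\setminus\mathcal E')\lesssim1/T$.

On $\mathcal E'$, every $2\eta$-minimizer of $g_t(x,\cdot)$ on $\mathcal Y_0$ is within $C\sqrt{\eta/\lambda_0}=C/T$ of the same point $z$. Let $u^*$ be an expert whose polynomials are within $\eta$ of $g$ and $f$. Its response is a $2\eta$-minimizer, so $|u_t^*(x)-o_t(x)|\le C/T$ for all grid points and rounds.

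**Step 2: Exponential weights.** We use the standard potential argument. Fix an instance in $\mathcal E'$. Let $\ell_t(u)\le C$ be the sum of $|u_t(x)-o_t(x)|^2$ over the points sampled in round $t$, counting observed coordinates only. Let $\ell'_t(u)$ be the observed squared loss minus the squared norms of the noise vectors. Given the past and the sampled points,
$$\mathbb Ee^{-\alpha\ell_t'(u)}\le e^{-(\alpha-2\alpha^2\sigma^2)\ell_t(u)}\le1-\ell_t(u)/C.$$
Let $Z_t=\sum_u\exp(-\alpha\sum_{i\le t}\ell_i'(u))$, so that $Z_t/Z_{t-1}=\sum_uw_t(u)e^{-\alpha\ell_t'(u)}$. Jensen's inequality gives
$$\mathbb E\log(Z_t/Z_{t-1})\le-\frac1C\,\mathbb E\sum_uw_t(u)\ell_t(u).$$
We have $\log Z_0\lesssim1$ and $\mathbb E\log Z_T\ge-\alpha\,\mathbb E\sum_t\ell_t(u^*)\ge-C$. Hence $\mathbb E\sum_t\sum_uw_t(u)\ell_t(u)\lesssim1$.

When $f$ is known, an expert's reward error is at most $C$ times its response error, plus $\eta$. So in both cases the bound holds with all coordinates counted.

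**Step 3: The predictor.** Let $\mu$ and $V$ be the weighted mean and variance of the predictions at $x$. By typicality,
$$e_t(x)^2\le4V+2|\mu-o_t(x)|^2\le4\sum_uw_t(u)|u_t(x)-o_t(x)|^2.$$
Step 2 now gives the result. ∎

### Proof of Proposition 2.6

Let $B$ be any nonempty finite subset of $(0,1)^d$.

**Step 1: Functions with bounded curvature.** We follow Dudley (1974). Take a $\sqrt{\varepsilon/2}$-net of $[-1,2]^d$ of size at most $C\varepsilon^{-d/2}$. Let $S$ contain a nearest point of $B$ to each net point.

Let $\phi$ have gradient and Hessian of norm at most $1$ on $(0,1)^d$. Let $b\in B$ and $a=\nabla\phi(b)$. Some net point equals $b+a/2+\zeta$ with $|\zeta|^2\le\varepsilon/2$. Its chosen neighbor $b+v\in S$ is at least as close to it as $b$ is, which reads $|v|^2\le\langle a+2\zeta,v\rangle$. Therefore
$$\phi(b+v)-\phi(b)\ge\langle a,v\rangle-\tfrac12|v|^2\ge\tfrac12|v|^2-2|\zeta||v|\ge-\varepsilon.$$
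So $\max_B\phi\le\max_S\phi+\varepsilon$.

**Step 2: Relative error for polynomials.** Let $n\le C$ be the dimension of the space of restrictions to $B$ of polynomials of degree at most $s$. Fix a basis, and choose $b_1,\dots,b_n\in B$ maximizing the absolute value of its evaluation determinant. Cramer's rule gives polynomials $P_1,\dots,P_n$ of degree at most $s$ with $|P_i|\le1$ on $B$, such that every $P$ of degree at most $s$ equals $\sum_iP(b_i)P_i$ on $B$.

Consider the image of $[0,1]^d$ under $(P_1,\dots,P_n)$, intersected with $[-1,1]^n$. It has dimension at most $d$ and complexity at most $C$, whatever the coefficients. By (T3), it is covered by $C$ charts $\gamma$ of $C^2$ norm at most $C$.

Assign to each point of $B$ a chart and a preimage in that chart. There, $P$ is represented by $\sum_iP(b_i)\gamma_i$, whose $C^2$ norm is at most $C\max_B|P|$. Apply Step 1 in each chart with accuracy $\varepsilon/C$. This gives $S\subset B$ with $|S|\le C\varepsilon^{-d/2}$ and
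$$\max_BP\le\max_SP+\varepsilon\max_B|P|\qquad\text{whenever }\deg P\le s.$$

**Step 3: The graph of the predictor.** By (T2), the graph of each expert at round $t$ is semialgebraic, of dimension $d$ and complexity $\lesssim1$. The points $(x,\bar u_t(x))$ lie on $O(\log T)$ such graphs. By (T3) in dimension $d+m+1$, they are covered by $\lesssim1$ charts $\gamma$ of $C^s$ norm at most $C$.

Cut the domain of each chart into $k^d$ cubes of side $1/k$. Assign to each $x\in A$ a cube and a preimage in it. On each cube, $\phi\circ\gamma$ differs from a Taylor polynomial of degree $s-2$ by at most
$$Ck^{1-s}\|\phi\|_{C^{s-1}}\le C\sqrt\eta\,\|\phi\|_{C^{s-1}}\le\tfrac13T^{-5}\|\phi\|_{C^{s-1}}.$$
Apply Step 2 to the preimages in each cube, and take the union of the resulting sets of actions. There are $\lesssim1$ cubes, and the Taylor error is incurred at most three times. ∎

### Proof of Proposition 2.7

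Drop the index $t$ and put $D=\sum_x\pi_A(x)e(x)^2$. By Proposition 2.6 and the definition of $\pi_A$, there is $K\lesssim1$ with the following property. For every $\varepsilon\in[T^{-2},\frac12]$ and every $\phi$ with $\|\phi\|_{C^{s-1}}\le C$, some $x\in A$ satisfies
$$\phi[x]\ge\max_A\phi-\varepsilon\max_A|\phi|-T^{-4}\qquad\text{and}\qquad e(x)^2\le K\varepsilon^{-d/2}D.\tag{3}$$
Indeed, take the best point of the test set of accuracy $2^{-j}\in(\varepsilon/2,\varepsilon]$. Its mass under $\pi_A$ is at least $\varepsilon^{d/2}/K$.

Choose a constant $C_1\ge1$ such that
$$|g(x,y+w)-g(x,y)|\le\|\nabla_yg(x,y)\|_1\|w\|_\infty+C_1\|w\|_\infty^2.$$
Put $\rho_0=\sqrt{\lambda\Delta/(16C_1)}$, so that $1/(CT)\le\rho_0\le\Delta/4$.

**Step 1: Predictions are nearly stationary.** Let $\phi$ be one of the functions $\pm(f(x,y)-r)$ or $\pm\partial_{y_i}g(x,y)$. It vanishes at the true outcome, because minimizers are interior. Hence $|\phi[x]|\le Ce(x)$. Applying (3) with $\varepsilon=\frac12$ and the appropriate sign gives
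$$\max_A|\phi|\le C\sqrt{KD}+2T^{-4}.$$
If one of these maxima exceeds $\rho_0/m$, then $D\gtrsim\rho_0^2\gtrsim\Delta\lambda^{d/2}$, since $d\ge2$ and $\lambda\le1$. We may therefore assume that, for all $x\in A$,
$$|f(x,\bar y(x))-\bar r(x)|\le\Delta/4,\qquad\|\nabla_yg(x,\bar y(x))\|_1\le\rho_0.\tag{4}$$

**Step 2: The follower gains by deviating at some scale.** For $\|w\|_\infty\le2$, let $\phi_w(x,y,r)=g(x,y)-g(x,y+w)$. For $0\le\rho\le2$, let
$$H(\rho)=\max\{\phi_w[x]:x\in A,\ \|w\|_\infty\le\rho\}.$$
This function is nonnegative and nondecreasing. By (4),
$$\max_A|\phi_w|\le2C_1\rho^2\qquad\text{if }\rho\ge\rho_0\text{ and }\|w\|_\infty\le\rho.\tag{5}$$
In particular, $H(\rho_0)\le\lambda\Delta/8$.

Let $\rho_*=\|z-\bar y(x_0)\|_\infty\le2$. Using (1) at $y=\bar y(x_0)$ together with (4),
$$H(\rho_*)\ge\lambda(\rho_*^2+\tfrac34\Delta)-T^{-3}\ge\lambda(\rho_*^2+\tfrac12\Delta).$$
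So $\rho_*>\rho_0$ and $H(\rho_*)-H(\rho_0)\ge\lambda(\rho_*^2+\Delta)/4$. At most $J$ halvings bring $\rho_*$ below $\rho_0$. Hence some $\rho\in(\rho_0,\rho_*]$ satisfies
$$H(\rho)-H(\rho/2)\ge h:=\frac{\lambda(\rho^2+\Delta)}{4J}.$$

**Step 3: A test point sees the deviation.** Let $w$ attain $H(\rho)$, and put $\varepsilon=h/(4C_1\rho^2)$. By (5), $h\le H(\rho)\le2C_1\rho^2$, so $\varepsilon\le\frac12$. Also $\varepsilon\ge\lambda/(16C_1J)\ge T^{-2}$, and $h/2>T^{-4}$.

Let $x$ be the point given by (3) for $\phi_w$. By (5),
$$\phi_w[x]\ge H(\rho)-h/2-T^{-4}>H(\rho/2).$$
Since $\bar y(x)+w\in\mathcal Y$ and $y^*(x)$ is a global minimizer,
$$g(x,\bar y(x))-g(x,y^*(x))\ge\phi_w[x]>H(\rho/2).$$
By the definition of $H$, this forces $\|y^*(x)-\bar y(x)\|_\infty>\rho/2$. The second part of (3) now gives
$$4KD\ge\rho^2\varepsilon^{d/2}=(\rho^2\varepsilon)\,\varepsilon^{d/2-1}\gtrsim\lambda\Delta\cdot\lambda^{d/2-1}.\qquad∎$$

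### Proof of the upper bounds in Theorems 3.1 and 3.2

When $q>0$, Chernoff's bound shows that the budget binds with probability at most $e^{-N/6}\le1/T$. We may thus ignore the budget. The event $\mathcal E\setminus\mathcal E'$ contributes $\lesssim1$ to the expected regret.

Fix an instance in $\mathcal E'$. The regret of round $t$ is at most
$$(\Phi_t-\bar\Phi_t)+(\bar\Phi_t-\bar r_t(x_t))+e_t(x_t).$$
The second term has mean at most $J\delta$. By Proposition 2.5 and the Cauchy–Schwarz inequality, the third terms have total mean $\lesssim\sqrt T\le T\delta$. It remains to bound the first terms.

For $\lambda\in[\delta,1]$, let $B_t(\lambda)=\Psi_t(\lambda)-\bar\Phi_t\le1$. Suppose $B_t(\lambda)\ge\lambda$. Let $(x_0,z)$ attain $\Psi_t(\lambda)$, with $x_0\in A_i$. Then
$$\Delta=B_t(\lambda)+\bar\Phi_t-\bar r_t(x_0)\ge\max\{B_t(\lambda),2^{i-1}\delta\}.$$
Round $t$ draws from $\pi_{t,A_i}$ at least $2^{-i}+q/J$ times in expectation. By Proposition 2.7, there is $K'\lesssim1$ such that
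$$B_t(\lambda)\ge\lambda\quad\Longrightarrow\quad\big(\delta+qB_t(\lambda)\big)\lambda^{d/2}\le K'I_t.\tag{6}$$

**Time-invariant case.** Here $\Phi$ and $\Psi$ do not depend on $t$. Let
$$\Xi=1+\sum_{j\ge0:\ 2^j\delta\le1}\frac{(\Phi-\Psi(2^j\delta))_+}{2^j\delta}.$$
This quantity depends only on the instance, and $\mathbb E[\Xi\mathbf 1_{\mathcal E}]\lesssim1$ by Proposition 2.4.

Let $\lambda_t$ be the smallest number $2^j\delta$, $j\ge0$, with $\delta\lambda_t^{d/2}>K'I_t$. If $\lambda_t\le1$, then (6) gives $B_t(\lambda_t)<\lambda_t$, so $\Phi-\bar\Phi_t\le\Xi\lambda_t$. If $\lambda_t>1$, the latter inequality is trivial.

Moreover, $\lambda_t\le\delta+2(K'I_t/\delta)^{2/d}$. Since $d\ge2$, Jensen's inequality and Proposition 2.5 give, for the fixed instance,
$$\mathbb E\sum_t\lambda_t\lesssim T\delta+T(T\delta)^{-2/d}=2T^{d/(d+2)}.$$
Multiply by $\Xi$ and average over instances.

**Time-varying case.** By (6) with $\lambda=\delta$,
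$$\Phi_t-\bar\Phi_t\le(\Phi_t-\Psi_t(\delta))_++\delta+\frac{K'I_t}{(\delta+q)\delta^{d/2}}.$$
Propositions 2.4 and 2.5 yield
$$\mathbb E[R_T\mathbf 1_{\mathcal E}]\lesssim T\delta+\frac{\delta^{-d/2}}{\delta+q}\le3\,\mathcal R(T,N)$$
for the stated parameters. ∎

### Proof of the lower bounds in Theorems 3.1 and 3.2

**Step 1: The instances.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $-\frac14$ and to $1$ above $\frac14$. Let $V(y)=(y_1^2-\frac14)^2+\sum_{i\ge2}y_i^2$, and set
$$f^\circ=\chi(y_1)+(1-\chi(y_1))\frac{x_1}2,\qquad G_{p,\zeta}=V(y)+\kappa\chi(y_1)\big(|x-p|^2-\zeta-v\tau\big).$$
Here $\tau=t/T$, with $v=0$ for Theorem 3.1 and $v=1$ for Theorem 3.2. Draw $p$ uniformly from $[\frac14,\frac12]^d$ and, independently, $\zeta$ uniformly from $[-2,2]$.

Let $g=G_{p,\zeta}+Z$, where $Z$ is any independent random function with $\|Z\|_{C^2}\le\kappa'$, constant in time if $v=0$. For the theorems, take $Z=a|y|^2+\langle b,y\rangle$ with $(a,b)$ uniform on a small cube. From now on we condition on $Z$.

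Choose $\kappa$ small, and then $\kappa'$ small. Every minimizer then lies in one of two small balls around $(\pm\frac12,0,\dots,0)$. On each ball, $\chi$ is constant and $V+Z$ is strongly convex, with an interior minimizer $y_\pm(x,\tau)$ and minimum value $V_\pm(x,\tau)$. The implicit function theorem gives $\|V_\pm\|_{C^2}\le C\kappa'$. We may thus assume that $B=(V_+-V_-)/\kappa$, its gradient and its Hessian have norm at most $\frac1{20}$. Define
$$F(x,\tau)=|x-p|^2+B(x,\tau)-\zeta-v\tau,\qquad h(\tau)=-\min_xF(x,\tau).$$
Where $F>0$, the outcome is $(y_-,x_1/2)$, which does not depend on $(p,\zeta)$. The optimal value is $1$ if $h(\tau)\ge0$, and $\frac12$ otherwise.

**Step 2: Hits are rare.** Fix $\varepsilon\le\frac1{100}$. Call $(x,\tau)$ a *hit* if $F(x,\tau)\le0$ and $h(\tau)\le\varepsilon$.

The Hessian of $F(\cdot,\tau)$ lies between $I$ and $3I$, and its minimizer is within $\frac1{40}$ of $p$. A hit is therefore within $\sqrt{2\varepsilon}$ of that minimizer. It follows that $x_1\le\frac34$ and $|2(x-p)+\nabla_xB(x,\tau)|\le3\sqrt{2\varepsilon}$.

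For fixed $(x,\tau)$, this confines $p$ to a ball of radius $C\sqrt\varepsilon$. Given $p$, the condition $0\le h(\tau)\le\varepsilon$ confines $\zeta$ to an interval of length $\varepsilon$. So a fixed point is a hit with probability at most $C\varepsilon^{1+d/2}$.

Define the *null run* by feeding the algorithm the outcomes $(y_-,x_1/2)$, with the same noise and internal randomness as the true run. It is independent of $(p,\zeta)$. It agrees with the true run until it samples a point where $F\le0$. Let $n$ be its expected number of played actions with $x_1\le\frac34$. Then
$$\mathbb P(\text{the null run samples a hit})\le C(n+N)\varepsilon^{1+d/2}.\tag{7}$$
With probability $\frac18$ we have $\zeta\le-\frac32$, so that $F>0$ everywhere. Each action with $x_1\le\frac34$ then costs at least $\frac18$. Hence $\mathbb ER_T\ge n/64$.

**Step 3: Time-invariant case.** The event $0\le h\le\varepsilon$ has probability $\varepsilon/4$. Take $\varepsilon=(n+1)^{-2/d}/C'$, with $C'$ large enough that (7) is at most $\varepsilon/8$. With probability at least $\varepsilon/8$, the optimal value is $1$ and every reward received is at most $\frac12$. Thus
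$$C\,\mathbb ER_T\ge\max\{n,\,T(n+1)^{-2/d}\}\ge\tfrac12T^{d/(d+2)}.$$

**Step 4: Time-varying case.** Now $h$ increases with slope between $\frac{19}{20}$ and $\frac{21}{20}$, and $|h(\tau)-\zeta-\tau|\le\frac1{20}$. With probability $\frac1{16}$ we have $\zeta\in[-\frac12,-\frac14]$. Then $h$ vanishes at some $\tau_1\in(0,\frac35)$, is negative before $\tau_1$, and lies in $[0,\varepsilon]$ on $[\tau_1,\tau_1+\varepsilon/2]$.

Take $\varepsilon=(n+N+1)^{-2/(d+2)}/C'$, with $C'$ large enough that (7) is at most $\frac1{32}$. With probability at least $\frac1{32}$, every round in that interval costs at least $\frac12$. Since $n+N\le2T$, the interval contains at least $T\varepsilon/4$ rounds for large $T$. Hence
$$C\,\mathbb ER_T\ge\max\{n,\,T(n+N+1)^{-2/(d+2)}\}\ge\tfrac13\mathcal R(T,N).$$
For the last inequality, either $n\ge T^{(d+2)/(d+4)}$, or $n+N+1\le3\max\{T^{(d+2)/(d+4)},N\}$. ∎

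### Proof of Corollary 3.3

Let $\mathcal K$ be the kernel and $\mu_0$ the mean. Sample paths are almost surely $C^s$. The spectral density $\hat{\mathcal K}$ is positive and has a finite fourth moment.

**Step 1: Kernel sections span a dense subspace of $C^2$.** Suppose a continuous linear functional $\Lambda$ on $C^2$ annihilates every section $\mathcal K(\cdot,a)$. Applying $\Lambda$ in the second variable as well gives
$$\int|\Lambda(e^{i\langle\xi,\cdot\rangle})|^2\,\hat{\mathcal K}(\xi)\,d\xi=0.$$
So $\Lambda$ vanishes on all exponentials, whose span is dense. Hence $\Lambda=0$, and the Hahn–Banach theorem gives the claim.

**Step 2: The prior has a random type.** Choose finite sums $\psi_i=\sum_jc_{ij}\mathcal K(\cdot,a_j)$ such that $\psi$ is close to $(|y|^2,y)$ in $C^2$. Given $x,t,z,\xi$, solve $\nabla_y\langle\omega,\psi_t\rangle(x,z)=\xi$ for $\omega=(2,\omega')$. The matrix of this system is close to the identity, so $\omega'$ is bounded. If the approximation is fine enough, the Hessian of $\langle\omega,\psi_t(x,\cdot)\rangle$ is at least $2I$. This gives (A2).

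Let $L_i=\sum_jc_{ij}(g-\mu_0)(a_j)$, so that $\operatorname{Cov}(g,L_i)=\psi_i$. The covariance matrix $\Sigma$ of $L$ is invertible, because the $\psi_i$ are linearly independent. Put $\theta=\Sigma^{-1}L$ and $G=g-\langle\theta,\psi\rangle$. These are jointly Gaussian and uncorrelated, which gives (A1).

Finally, $|\theta|\le C(1+\|g\|_\infty)$, so $\mathcal E_0\subset\mathcal E$ for $M$ large. The upper bounds follow.

**Step 3: Lower bounds.** The Matérn RKHS on a box is a Sobolev space, so it contains all $C^\infty$ functions. The functions $G_{p,\zeta}-\mu_0$ thus form a bounded subset of a finite-dimensional subspace of it.

Let $Z$ be the centered GP conditioned on two events: $\|Z\|_{C^s}\le\kappa'$, and its Gaussian coordinates along an orthonormal basis of that subspace lie in $[-1,1]$. Their intersection has positive probability, since a centered Gaussian measure on a separable Banach space charges every neighborhood of the origin.

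By the Cameron–Martin formula, the law of $G_{p,\zeta}+Z$ is at most $C$ times the prior, uniformly in $(p,\zeta)$. It is supported in $\mathcal E_0$ when $M_0$ is large. Since regret is nonnegative, the preceding proof applied to this $Z$ gives the lower bounds. ∎
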